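# The equivalence constant of a nonconvex relaxation is harder to find than the sparsest solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a finite union of polytopes, a nonconvex relaxation returns only sparsest solutions once its parameter $p$ is below a data-dependent constant. It has been asked whether this constant has an analytic expression. We determine how well the largest such constant $p^*$ can be computed. For every sufficiently regular family of concave penalties, deciding whether $p^*=1$ is $\Pi_2^{\rm P}$-hard, even for a single polytope. For $\ell_p$-minimization over linear systems with $N$ unknowns and coefficients in $\{0,\pm1\}$, we find two sharp thresholds. Approximating $p^*$ within a factor $N^{2-\varepsilon}$ is NP-hard, while a closed formula achieves $O(N^2\log N)$. Approximating it within $N^{3/2-\varepsilon}$ is $\Pi_2^{\rm P}$-hard, while an NP oracle achieves $O(N^{3/2}\log N)$. We also show that the sparsity of the $\ell_p$-minimizer can follow any efficiently computable function of the binary digits of $p$, and we characterize the sets of exponents on which the relaxation can be exact.

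**Keywords** Nonconvex relaxation · Sparse optimization · Equivalence constant · Polynomial hierarchy · Inapproximability

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17

## 1 Introduction

Finding a sparsest solution of a linear system is the basic problem of compressive sensing, and it is NP-hard (Natarajan 1995). A standard approach replaces the number of nonzero components by a concave penalty with a parameter $p$, most often $\sum_i|z_i|^p$. Anyone who uses this approach has to choose $p$.

Every sufficiently small $p$ works. This was proved by Fung and Mangasarian (2011) for bounded linear systems, by Peng et al. (2015) for linear equations, and by You et al. (2017) for phaseless measurements. You et al. (2019) unified these results by treating finite unions of polytopes and a general class of penalties. They left open the derivation of an analytic expression for the constant below which the relaxation is exact. Peng et al. (2015) had already named the largest such number the *equivalence constant* and singled out its evaluation as an important problem. Several explicit lower estimates are available (Peng et al. 2015; Wang et al. 2015; You et al. 2017).

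Related complexity results concern the first level of the polynomial hierarchy. Solving the relaxation is NP-hard (Ge et al. 2011; Chen et al. 2017), and so is computing restricted isometry and null space constants (Tillmann and Pfetsch 2014). For the simultaneous recovery of all $k$-sparse vectors, success is monotone in $p$ (Gribonval and Nielsen 2007; Chen and Gu 2015). For one vector, $\ell_1$-minimization may succeed where $\ell_p$-minimization fails (Wang et al. 2011). Exponentially long solution paths are known for convex problems in which a regularization weight varies (Gärtner et al. 2012; Mairal and Yu 2012). To our knowledge, neither the complexity of the equivalence constant nor the possible dependence of the solution on $p$ has been determined.

In this paper, we show that the equivalence constant $p^*$ is hard for the *second* level of the hierarchy. Unless the hierarchy collapses, it cannot be computed efficiently even with unlimited calls to a solver for the sparse problem. This holds for every regular penalty in the class of You et al. (2019). For $\ell_p$-minimization over systems with $N$ unknowns and coefficients in $\{0,\pm1\}$, our main result (Theorem 4.3) is the following classification.

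| Approximation factor for $p^*$ | Complexity |
|---|---|
| $O(N^2\log N)$ | closed formula |
| $N^{2-\varepsilon}$ | NP-hard |
| $O(N^{3/2}\log N)$ | polynomial time with an NP oracle |
| $N^{3/2-\varepsilon}$ | $\Pi_2^{\rm P}$-hard |

The first row is essentially the estimate of Peng et al. (2015) combined with Cramer's rule. The second says that no efficiently computable expression improves its exponent, unless P = NP. The exponent $3/2$ marks a change of structure. When $p^*$ is well below $N^{-3/2}$, it obeys an asymptotic formula. Above that scale, the relaxation can read the binary digits of $p$, so that "for all $p$" acts as an additional Boolean quantifier.

Section 2 fixes the setting and collects two tools. Section 3 treats general penalties and derives the asymptotic formula. Section 4 treats compressive sensing and its phaseless version. Section 5 concludes.

We use the following notation. Vectors are boldface, and $\mathbf 1_h$ is the all-ones vector of length $h$. Inequalities and absolute values act componentwise. We write $\|\mathbf z\|_p^p=\sum_i|z_i|^p$. With the convention $0^0=0$, this sum equals the number $\|\mathbf z\|_0$ of nonzero components when $p=0$. A vector is *Boolean* if its components lie in $\{0,1\}$, and a linear system is *ternary* if its coefficients and right-hand sides lie in $\{0,\pm1\}$.

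## 2 Preliminaries

Let $\mathbb T$ be a nonempty finite union of polytopes in $\mathbb R^{n_1}\times[0,1]^N$. We consider the problem

$$\min\ \|\mathbf y\|_0\quad\text{s.t.}\quad(\mathbf x,\mathbf y)\in\mathbb T\tag{1}$$

and its relaxation

$$\min\ \sum_{i=1}^N f(y_i;p)\quad\text{s.t.}\quad(\mathbf x,\mathbf y)\in\mathbb T.\tag{2}$$

Following You et al. (2019), we assume for $p\in(0,1)$ that

- (C1) $f(\cdot\,;p)$ is strictly increasing and strictly concave on $[0,\infty)$;
- (C2) $f(0;p)=0$ and $f(1;p)\le1$;
- (C3) $f(t;p)\to1$ as $p\downarrow0$, for each $t>0$.

We call $f$ *regular* if two further conditions hold. First, its derivatives $f'$ and $f''$ in $t$ are continuous on $(0,\infty)\times(0,1)$. Second, for each compact $J\subset(0,1)$ there are $c,\alpha>0$ with $f(t;p)\le ct^\alpha$ on $[0,1]\times J$. The usual penalties $t^p$, $t/(t+p)$ and $1-e^{-t/p}$ are regular.

**Definition 2.1** The relaxation is *exact at* $p$ if every optimal solution of (2) solves (1). The *exactness set* $\mathbb E$ consists of all such $p\in(0,1)$. The *equivalence constant* is

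$$p^*:=\sup\{q\in[0,1]:(0,q)\subseteq\mathbb E\}.$$

A number $\hat p$ *approximates $p^*$ within a factor* $F$ if $\hat p\le p^*\le F\hat p$.

We use the same terms for $\ell_p$-minimization over an affine set or a finite set of vectors. Multiplying such a set by a positive number does not change $\mathbb E$.

Let $\varphi(j,\mathbf w)$ be a Boolean circuit of size $|\varphi|\ge n\ge1$, whose input consists of an $n$-bit integer $j$ and a Boolean vector $\mathbf w$. Call $j\in\{0,\dots,2^n-1\}$ *good* if $\varphi(j,\mathbf w)=1$ for some $\mathbf w$. We also declare the extra index $j=2^n$ good. Deciding whether all indices are good is $\Pi_2^{\rm P}$-complete (Stockmeyer 1976; Wrathall 1976). If this problem can be solved in polynomial time with an NP oracle, then the polynomial hierarchy collapses to $\mathrm P^{\rm NP}$.

Let $\Gamma_\varphi$ be a circuit with input $(j,\mathbf w,\chi)$, where $\chi$ is one bit. It accepts when $0\le j\le2^n$ and at least one of the conditions $\chi=1$, $j=2^n$, $\varphi(j,\mathbf w)=1$ holds. Thus every index can be accepted with $\chi=1$, and exactly the good indices can be accepted with $\chi=0$.

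**Proposition 2.1** *Given a circuit, one can construct in polynomial time a ternary system $C\mathbf t=\mathbf d$, with at most three unknowns per equation, whose Boolean solutions correspond bijectively to the accepted inputs. The value of each wire is a component of $\mathbf t$.*

**Proof** Use only NOT and AND gates. Express $v=\neg u$ by $u+v=1$. Express $w=u\wedge v$ by

$$u=w+e_1,\qquad v=w+e_2,\qquad e_1+e_2+e_3=1,$$

with three new bits. For Boolean $u,v$, these equations have exactly one Boolean solution, and it has $w=u\wedge v$. Finally, set the acceptance bit equal to $1$. □

The next description of a parabola is known. It combines the sawtooth identity of Yarotsky (2017) with the folding idea of Ben-Tal and Nemirovski (2001); see also Beach et al. (2022). Let $I_n$ be the piecewise linear interpolant of $s^2$ at the points $s_j:=j2^{-n}$, $0\le j\le2^n$.

**Proposition 2.2** *For $s\in[0,1]$, one has $z\ge I_n(s)$ if and only if some $\mathbf x\in[0,1]^{n+1}$ satisfies*

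$$x_0=s,\qquad x_i\le\min\{2x_{i-1},\,2-2x_{i-1}\}\ \ (1\le i\le n),\qquad z\ge s-\sum_{i=1}^n4^{-i}x_i.\tag{3}$$

**Proof** Put $H_n(s)=s-I_n(s)$, so that $H_0=0$, and put $u=\min\{2s,2-2s\}$. Then $4H_n(s)=u+H_{n-1}(u)$. Indeed, at grid points this reads $4s(1-s)=2u-u^2$, and both sides are linear between grid points.

By induction, the maximum of $\sum_{i\ge1}4^{-i}x_i$ for fixed $x_1$ is $(x_1+H_{n-1}(x_1))/4$. This function interpolates $(2x_1-x_1^2)/4$, so it is nondecreasing. Its maximum over $0\le x_1\le u$ is therefore $H_n(s)$. □

## 3 The equivalence constant of problem (1) and problem (2)

We first show that the parameter $p$ can select an input of a circuit.

**Theorem 3.1** *Let $f$ be regular. There are a compact interval $J\subset(0,1)$ and a polynomial-time algorithm that turns $\varphi$ into a rational polytope $\mathbb T$, given by linear inequalities, with the following properties.*

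- *(i) There is a strictly monotone sequence $p_0,\dots,p_{2^n}$ in $J$ such that $p_j\in\mathbb E$ if and only if $j$ is good.*
- *(ii) If all indices are good, then $\mathbb E=(0,1)$.*

**Proof** The proof has four steps. All constants depend only on $f$.

*Step 1: a ratio that varies with $p$.* By (C1), $f'>0$. We claim that for some rationals $\tau_1,\tau_2\in(0,1)$, the function

$$\rho(p):=f'(\tau_1;p)/f'(\tau_2;p)$$

is not constant. Otherwise, continuity and integration from $0$ give $f(t;p)=c(p)f(t;\frac12)$ on $[0,1]$. Then $f(\frac12;p)/f(1;p)$ is a constant smaller than $1$, contrary to (C3).

Choose rationals $\rho_0<\rho_1$ in the range of $\rho$, and a compact interval $J$ at whose endpoints $\rho$ takes these values. Starting from the endpoint where $\rho=\rho_0$, let $p_j$ be the first point of $J$ with

$$\rho(p_j)=\rho_0+s_j(\rho_1-\rho_0).$$

This sequence is strictly monotone by the intermediate value theorem.

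*Step 2: the polytope.* Extend $\Gamma_\varphi$ so that it also computes the bits of $j^2$. Let $C\mathbf t=\mathbf d$, with $r$ unknowns, be the system of Proposition 2.1. There are linear forms $s(\mathbf t)$ and $z(\mathbf t)$ that equal $s_j$ and $s_j^2$ on every Boolean solution with index $j$.

Put $\beta=2/(\rho_1-\rho_0)$. For small rationals $\eta,\delta>0$, define $\mathbb T$ by the constraints (3), together with

$$\mathbf t\in[0,1]^r,\qquad C\mathbf t=\mathbf d,\qquad s=s(\mathbf t)\in[0,1],\qquad z=z(\mathbf t)\in[0,1],$$

$$\mathbf y=\big(\mathbf t,\ \ \mathbf 1_r-\mathbf t,\ \ \tau_1-\eta\beta s,\ \ \tau_2+\eta(z+\beta\rho_0s),\ \ \delta\chi\big).$$

Here $\chi$ is one of the components of $\mathbf t$. If $\eta$ is below a constant, the two components involving $\eta$ stay in a fixed compact subinterval of $(0,1)$. By Proposition 2.2, every Boolean solution yields a point of $\mathbb T$.

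Each feasible point has $\|\mathbf y\|_0\ge r+2$, with equality exactly when $\mathbf t$ is Boolean and $\chi=0$. The index $2^n$ gives such a point. Hence these are the sparsest points.

*Step 3: a lower bound for every $p$.* Define

$$\Phi(s,z;p)=f(\tau_1-\eta\beta s;p)+f(\tau_2+\eta(z+\beta\rho_0s);p),\qquad\Phi_j(p)=\Phi(s_j,s_j^2;p).$$

The function $\Phi$ is concave in $(s,z)$ and increasing in $z$. On $\mathbb T$ we have $z\ge I_n(s)$, and $(s,I_n(s))$ is a convex combination of two points $(s_i,s_i^2)$. Thus $\Phi\ge\min_i\Phi_i(p)$ on $\mathbb T$.

Strict concavity also gives $f(t;p)+f(1-t;p)>f(1;p)$ for $0<t<1$. Consequently, every feasible point satisfies

$$\sum_if(y_i;p)\ \ge\ rf(1;p)+\min_i\Phi_i(p),\tag{4}$$

and equality is possible only at a sparsest point. If a good index attains $\min_i\Phi_i(p)$, then equality in (4) is attained, and so $p\in\mathbb E$. This proves (ii).

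*Step 4: the parameter $p_j$ selects $j$.* Taylor's formula gives, uniformly in $j$ and $(s,z)\in[0,1]^2$,

$$\Phi(s,z;p_j)=f(\tau_1;p_j)+f(\tau_2;p_j)+\eta f'(\tau_2;p_j)(z-2s_js)+O(\eta^2).$$

Since $s_i^2-2s_js_i=(s_i-s_j)^2-s_j^2$, there are $c_1,c_2>0$ such that

$$\Phi_i(p_j)-\Phi_j(p_j)\ge c_1\eta4^{-n}-c_2\eta^2\qquad(i\ne j).$$

Take $\eta$ to be a small constant multiple of $4^{-n}$, so that the right side is at least $c_1\eta4^{-n}/2$. By regularity, we can take $\delta=2^{-c_3n}$ with $f(\delta;p)<c_1\eta4^{-n}/2$ on $J$. Both numbers have $O(n)$ bits.

If $j$ is good, Step 3 gives $p_j\in\mathbb E$. If $j$ is not good, every sparsest point has an index $i\ne j$. A Boolean point with index $j$ and $\chi=1$ has objective value $rf(1;p_j)+\Phi_j(p_j)+f(\delta;p_j)$, which is smaller than that of every sparsest point. Hence $p_j\notin\mathbb E$. □

**Theorem 3.2** *For every regular $f$ there is $p_f<1$ such that distinguishing $p^*=1$ from $p^*\le p_f$ is $\Pi_2^{\rm P}$-hard, even when $\mathbb T$ is one polytope. Moreover, there are polytopes of description size polynomial in $n$ whose exactness sets have more than $2^{n-1}$ connected components.*

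**Proof** Apply Theorem 3.1 with $p_f=\max J$. For the second statement, let $\varphi$ test whether $j$ is even. □

We next show that a very small equivalence constant does have an asymptotic expression. Let $f(t;p)=t^p$. Let $\mathbb V$ be a finite set of feasible $\mathbf y$-blocks that contains a sparsest one, and also all those that are optimal for some $p\in(0,1)$. By strict concavity, the $\mathbf y$-blocks of the vertices of the polytopes form such a set. These vertices are the pseudo-extreme points of You et al. (2019).

Choose $L\ge1$ such that $e^{-L}\le|y_i|\le e^L$ for every nonzero component of every $\mathbf y\in\mathbb V$. Let $k$ be the optimal value of (1). For each support size $s$ occurring in $\mathbb V$, define $P_s$, and then $\bar p$, by

$$P_s=\min_{\mathbf y\in\mathbb V,\ \|\mathbf y\|_0=s}\ \prod_{y_i\ne0}|y_i|,\qquad\bar p=\min_{s>k,\ P_s<P_k}\frac{s-k}{\ln(P_k/P_s)}.\tag{5}$$

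An empty minimum means $\bar p=\infty$.

**Theorem 3.3** *Let $\theta=NL^2\bar p^{\,2}$.*

- *(i) If $\theta\le1/8$, then $(1-\theta)\bar p\le p^*\le(1+4\theta)\bar p$.*
- *(ii) If $\theta>1/8$, then $p^*\ge1/(6L\sqrt N)$.*

*In both cases $p^*\ge1/(6LN)$.*

**Proof** Let $v_s(p)$ be the minimum of $\|\mathbf y\|_p^p$ over the vectors in $\mathbb V$ with $s$ nonzero components. Exactness at $p$ means that $v_s(p)>v_k(p)$ for all $s>k$.

Since $0\le e^u-1-u\le u^2$ for $|u|\le1$, we have

$$0\le v_s(p)-s-p\ln P_s\le NL^2p^2\qquad\text{when }pL\le1.$$

By (5),

$$(s-k)-p\ln(P_k/P_s)\ge(s-k)(1-p/\bar p),$$

with equality for some $s>k$ if $\bar p<\infty$. Thus, for $pL<1$, the relaxation is exact if $p/\bar p+NL^2p^2<1$. It is not exact if $p/\bar p-NL^2p^2>1$.

Suppose that $\theta\le1/8$. The first condition holds for $p<(1-\theta)\bar p$. At $p=(1+4\theta)\bar p\le\frac32\bar p$, we have $NL^2p^2\le\frac94\theta<1$, and the second condition holds. This proves (i).

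If $\theta>1/8$ and $p\le1/(6L\sqrt N)$, then $p/\bar p+NL^2p^2\le\sqrt8/6+1/36<1$. This proves (ii). The last assertion follows because $|\ln P_s|\le NL$ gives $\bar p\ge1/(2NL)$. □

## 4 Two important subclasses of problem (1)

From now on the penalty is $t^p$. We treat the following two problems directly; You et al. (2019, Sect. 4) explain how they fit into (1).

**Problem 1** (Compressive sensing) Minimize $\|\mathbf z\|_0$ over $\mathbf z\in\mathbb R^N$ subject to $A\mathbf z=\mathbf b$.

**Problem 2** (Phaseless compressive sensing) Minimize $\|\mathbf z\|_0$ over $\mathbf z\in\mathbb R^N$ subject to $|A\mathbf z|=\mathbf b$.

We assume feasibility and $N\ge2$. Call a feasible $\mathbf z$ *basic* if the columns of $A$ on its support are linearly independent. There are finitely many basic solutions.

Every sparsest solution and every $\ell_p$-minimizer with $0<p<1$ is basic. Otherwise there is a nonzero kernel vector supported in the support of $\mathbf z$. Moving along it can remove a component, and a small move in one of the two directions lowers the strictly concave objective.

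For ternary data, Cramer's rule and Hadamard's inequality place the moduli of the nonzero components of basic solutions in $[N^{-N/2},N^{N/2}]$. Hence Theorem 3.3 applies, with the same proof, with $\mathbb V$ the set of basic solutions and $L=N\ln N$.

### 4.1 Linear equations that simulate a circuit

Problem 1 has no inequalities and no unpenalized variables, so it needs a different construction. Let $C\mathbf t=\mathbf d$ be as in Proposition 2.1, with $r$ unknowns and a nonempty set $\mathbb B$ of Boolean solutions. Let $G$ be a nonnegative integer $h\times r$ matrix, and put

$$\mathbb Y=\{G\mathbf t:\mathbf t\in\mathbb B\}.$$

Let $M\ge h$ be an integer such that all row sums of $G$ are at most $2^M$.

Ge et al. (2011) used $|t|^p+|1-t|^p$ to force Boolean values for a fixed $p$. The next lemma does this for a whole range of $p$ at once, with a size that is only linear in $M$.

**Lemma 4.1** *In time polynomial in $M$ and the size of $C$, one can construct a ternary system $A\mathbf z=\mathbf b$ with $O(rM)$ unknowns and the following properties. Its solutions are vectors $\mathbf z(\mathbf t)$ indexed bijectively by the real solutions of $C\mathbf t=\mathbf d$, and*

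$$\|\mathbf z(\mathbf t)\|_p^p=W(p)\sum_{i=1}^r\big(|t_i|^p+|1-t_i|^p\big)+\|G\mathbf t\|_p^p,\qquad W(p):=2\sum_{e=0}^{5M+2}2^{ep}.\tag{6}$$

*For $0\le p\le1-2^{-M}$, the minimizers of (6) are exactly the minimizers of $\|G\mathbf t\|_p^p$ over $\mathbb B$.*

**Proof** A *chain* consists of unknowns $u_e,u'_e$ for $0\le e\le5M+2$, with the equations $u'_e=u_e$ and $u_{e+1}=u_e+u'_e$. Then $u_e=2^eu_0$, and the chain contributes $W(p)|u_0|^p$ to the objective.

For each $i$, take two chains with initial entries $t_i$ and $\bar t_i$, and impose $t_i+\bar t_i=1$. Impose $C\mathbf t=\mathbf d$. Add $h$ unknowns equal to the components of $G\mathbf t$. By binary expansion, each of these is a sum of distinct chain entries. The system is ternary and satisfies (6).

If $\delta$ is the distance from $t\in\mathbb R$ to $\{0,1\}$, then

$$|t|^p+|1-t|^p\ge1+(2-2^p)\delta^p\qquad(0\le p\le1).\tag{7}$$

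This is clear outside $(0,1)$. Inside, put $u=1/\delta\ge2$. The inequality becomes $u^p-(u-1)^p\le2^p-1$, which follows from concavity.

Now let $\mathbf t$ be a non-Boolean solution. Let $\hat{\mathbf t}$ be a componentwise nearest Boolean vector, and put $\delta=\|\mathbf t-\hat{\mathbf t}\|_\infty>0$. We claim that some $\mathbf t'\in\mathbb B$ satisfies

$$\|G\mathbf t'\|_p^p\le\|G\mathbf t\|_p^p+h(3\cdot2^M\delta)^p.\tag{8}$$

If $\delta<1/3$, the integer vector $C\hat{\mathbf t}-\mathbf d$ has components of modulus less than $1$. So $\hat{\mathbf t}\in\mathbb B$, and (8) holds for $\mathbf t'=\hat{\mathbf t}$ by subadditivity. If $\delta\ge1/3$, then (8) holds for every $\mathbf t'\in\mathbb B$.

By (6)–(8),

$$\|\mathbf z(\mathbf t)\|_p^p-\|\mathbf z(\mathbf t')\|_p^p\ge\delta^p\big[(2-2^p)W(p)-h(3\cdot2^M)^p\big].$$

We have $W(p)\ge2(4\cdot2^M)^p\sum_{e=0}^{4M}2^{ep}$ and $2-2^p\ge1-p$. The bracket is therefore positive provided that

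$$2(1-p)\sum_{e=0}^{4M}2^{ep}>M.$$

For $p\le1/2$, the left side is at least $4M+1$. For $1/2\le p\le1-2^{-M}$, it is at least $2^{M+1}$. Thus every minimizer is Boolean. On $\mathbb B$, the first term of (6) is the constant $rW(p)$. □

The second lemma takes care of the remaining exponents near $1$.

**Lemma 4.2** *Suppose in addition that $\kappa=\min_{\mathbf y\in\mathbb Y}\|\mathbf y\|_0$ is given and $\kappa\ge5$. Within the same time bound, one can construct a ternary system with $O(rM)$ unknowns and right-hand side $(1,0,\dots,0)$ such that:*

- *(i) if the relaxation over $\mathbb Y$ is exact at $p\in(0,1)$, so is that of the system;*
- *(ii) the converse holds for $p\le1/2$;*
- *(iii) $\ell_1$-minimization over the system has a unique solution, which is sparsest.*

**Proof** Put $K=\kappa+1\le2^M$ and $\Theta=2^{M+2}$. Take $A,\mathbf b$ from Lemma 4.1, introduce unknowns $\lambda,\mu$, and impose

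$$\lambda+\mu=1,\qquad A\mathbf z=\lambda\mathbf b.$$

Add the following unknowns:

- one unknown equal to $2K\Theta\lambda$;
- $r$ chains whose initial entries equal $\mu$;
- $K$ unknowns equal to $\Theta\mu$.

These can all be defined by homogeneous ternary equations. For the first, note that $2K\Theta\le2^{5M+2}$ and that $2^e\lambda=2^et_1+2^e\bar t_1$ is a sum of two chain entries.

Let $v(p)$ be the minimum of (6). For fixed $\lambda$, the minimum objective value is $|\lambda|^pV_1(p)+|1-\lambda|^pV_0(p)$, where

$$V_1(p)=1+(2K\Theta)^p+v(p),\qquad V_0(p)=1+K\Theta^p+rW(p).$$

For $0\le p<1$, (7) forces $\lambda\in\{0,1\}$ at an optimum. The best point with $\lambda=0$ is unique and has $\mathbf z=\mathbf 0$; denote it by $\mathbf z^\circ$. We compare the two choices of $\lambda$ in three ranges.

At $p=0$ we have $v(0)=rW(0)+\kappa$, so $V_1(0)=V_0(0)$. Thus the sparsest solutions are $\mathbf z^\circ$ and the points with $\lambda=1$, $\mathbf t\in\mathbb B$ and $\|G\mathbf t\|_0=\kappa$.

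For $1-2^{-M}<p\le1$ we have $p>M/(M+1)$, and hence $(2K)^p>K$. Since $v(p)\ge rW(p)$, it follows that $V_1(p)>V_0(p)$. Then $\mathbf z^\circ$ is the unique minimizer. This proves (iii) and, together with Lemma 4.1, also (i).

For $0<p\le1/2$, every sparsest point with $\lambda=1$ has objective value at most $V_0(p)+\Theta^p\psi(p)$, where

$$\psi(p)=(2K)^p+\kappa4^{-p}-K.$$

The function $\psi$ is convex, $\psi(0)=0$, and $\psi(\frac12)=\sqrt{2K}-(K+1)/2<0$ because $K\ge6$. So $\psi<0$ on $(0,\frac12]$, and all minimizers have $\lambda=1$. Lemma 4.1 now gives (ii). □

### 4.2 Exactness sets in compressive sensing

The following vectors detect a single value of $p$. For an integer $S\ge1$ and a number $a>1$, let $\mathbf g(a)$ have $S^2$ components equal to $a$ and $(S+1)^2$ components equal to $1/a$. Put $T=2S(S+1)$. Then

$$\|\mathbf g(a)\|_0=T+1,\qquad\|\mathbf g(a)\|_p^p=T\cosh\!\big(p\ln a-\ln(1+1/S)\big).\tag{9}$$

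Thus $\mathbf g(a)$ has one more nonzero component than $\mathbf 1_T$. Its objective value is larger for every $p$ except $p=\ln(1+1/S)/\ln a$, where the two tie.

An *$\eta$-rounding* of $\mathbf g(a)$ is a vector $\tilde{\mathbf g}$ with $\mathbf g(a)<\tilde{\mathbf g}\le(1+\eta)\mathbf g(a)$. For $0<p\le1$, it satisfies

$$\|\mathbf g(a)\|_p^p<\|\tilde{\mathbf g}\|_p^p\le(1+\eta)\|\mathbf g(a)\|_p^p.\tag{10}$$

**Theorem 4.1** *A set $\mathbb E\subseteq(0,1)$ is the exactness set of an instance of Problem 1 with real data if and only if it is a finite union of open intervals, one of which has left endpoint $0$. The instance can be chosen to have a unique sparsest solution, with four nonzero components.*

**Proof** Exactness means that the least objective value among sparsest basic solutions is smaller than that of every other basic solution. This is an open condition, and it holds near $0$. Each difference of objective values involved is an exponential sum in $p$ that is nonzero at $0$, so it has finitely many real zeros. This proves necessity.

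Conversely, write $(0,1)\setminus\mathbb E$ as the union of finitely many sets $[l_i,u_i]\cap(0,1)$, $1\le i\le m$, with $0<l_i\le u_i\le1$. Take $S=1$ and $\mathbf y^i=e^{-\gamma_i}\mathbf g(e^{\alpha_i})$. Then

$$\ln\big(\|\mathbf y^i\|_p^p/4\big)=\ln\cosh(\alpha_ip-\ln2)-\gamma_ip.\tag{11}$$

If $l_i=u_i$, choose $\alpha_i=(\ln2)/l_i$ and $\gamma_i=0$. Otherwise, the intermediate value theorem gives $\alpha_i$ between $(\ln2)/u_i$ and $(\ln2)/l_i$ such that $p^{-1}\ln\cosh(\alpha_ip-\ln2)$ takes the same value at $l_i$ and $u_i$. Let $\gamma_i$ be that value. In both cases, the strictly convex function (11) is nonpositive exactly on $[l_i,u_i]$.

Take the affine feasible set

$$\Big\{(\lambda_0\mathbf 1_4,\lambda_1\mathbf y^1,\dots,\lambda_m\mathbf y^m):\sum_i\lambda_i=1\Big\}.$$

For $0\le p<1$, we have $\sum_i|\lambda_i|^p>1$ whenever two of the $\lambda_i$ are nonzero. So each minimizer has exactly one nonzero $\lambda_i$. The unique sparsest solution has $\lambda_0=1$, and it is the only minimizer exactly when $p\in\mathbb E$. □

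This construction has size proportional to the number of intervals. Lemma 4.1 allows exponentially many intervals, and also lets us prescribe the sparsity.

**Theorem 4.2** *Let $n\ge2$, $D\ge1$, and let a circuit compute $c:\{0,\dots,2^n-1\}\to\{0,\dots,D\}$. In time polynomial in $n$, $D$ and the circuit size, one can construct a ternary system with a unique sparsest solution $\mathbf z^*$ and the following property. For every $p=j2^{-n}\in[1/n,1)$, each $\ell_p$-minimizer has exactly $\|\mathbf z^*\|_0+c(j)$ nonzero components.*

**Proof** Put $p_j=j2^{-n}$, $S=1$, $\gamma=4^{-n}/8$ and $\eta=\gamma/(8n)$. Choose a negative power $\delta$ of $2$, of polynomial bit size, with $D\delta^{1/n}\le\gamma/n$.

For $p_j\in[1/n,1)$, let $\tilde{\mathbf g}^j$ be a dyadic $\eta$-rounding of $\mathbf g(2^{1/p_j})$. Since $1/p_j\le n$, it can be computed from $j$ in polynomial time, with a denominator independent of $j$. Let $\mathbb Y\subset\mathbb R^{D+4}$ consist of the following vectors, padded with zeros:

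$$\mathbf y^*=(1+\gamma)\mathbf 1_4,\qquad\mathbf y^j=(\tilde{\mathbf g}^j,\ \delta\mathbf 1_{c(j)-1})\quad\text{for }p_j\in[1/n,1),\ c(j)\ge1.$$

Note that $\|\mathbf y^j\|_0=4+c(j)$.

Fix $p=p_j\in[1/n,1)$. Then $4+2\gamma/n\le\|\mathbf y^*\|_p^p\le4(1+\gamma)$. For $i\ne j$, (9) and (10) give

$$\|\mathbf y^i\|_p^p>4\cosh\big((p_j/p_i-1)\ln2\big)\ge4(1+4^{-n}/5)>4(1+\gamma).$$

If $c(j)\ge1$, then

$$\|\mathbf y^j\|_p^p\le4(1+\eta)+D\delta^{1/n}<4+2\gamma/n.$$

So the unique minimizer over $\mathbb Y$ is $\mathbf y^*$ if $c(j)=0$, and $\mathbf y^j$ otherwise.

Clear denominators. Take a polynomial-size circuit that accepts $0$ and the indices $j$ above, and outputs the bits of $\mathbf y^*$ and $\mathbf y^j$, respectively. Let $G$ assemble the components from these bits. Now apply Proposition 2.1 and Lemma 4.1 with $M\ge n$, both at $p=0$ and at $p=p_j$. □

For $c(j)=j\bmod2$, the exponents that recover $\mathbf z^*$ form at least $2^{n-2}$ separate intervals, although the system has size polynomial in $n$.

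### 4.3 Approximating the equivalence constant

We now prove the main result.

**Theorem 4.3** *Fix $\varepsilon\in(0,1)$. The following statements hold for ternary instances of Problem 1, and also for ternary instances of Problem 2.*

- *(i) The number $1/(6N^2\ln N)$ approximates $p^*$ within a factor $6N^2\ln N$.*
- *(ii) It is NP-hard to distinguish $p^*<N^{-2+\varepsilon}$ from $p^*=1$.*
- *(iii) With an NP oracle, $p^*$ can be approximated within a factor $12N^{3/2}\ln N$ in polynomial time.*
- *(iv) It is $\Pi_2^{\rm P}$-hard to distinguish $p^*=1$ from $p^*<N^{-3/2+\varepsilon}$.*

*Parts (ii) and (iv) hold even for instances in which $\ell_1$-minimization returns a sparsest solution.*

**Proof** We first consider Problem 1.

(i) This follows from Theorem 3.3 and $p^*\le1$.

(ii) Let $\varphi(\mathbf w)$ be an instance of circuit satisfiability, and let $R\ge5$ be an integer. Let $\mathbb Y$ contain $(2^R\mathbf 1_R,0)$, and let it also contain $\mathbf 1_{R+1}$ if $\varphi$ is satisfiable.

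To describe $\mathbb Y$, accept $(\mathbf w,\chi)$ when $\chi=1$ or $\varphi(\mathbf w)=1$, and let $G\mathbf t=\chi(2^R\mathbf 1_R,0)+(1-\chi)\mathbf 1_{R+1}$, where $1-\chi$ is a wire. We may take $\kappa=R$ and $M=R+1$, and $r$ is independent of $R$.

Apply Lemma 4.2. If $\varphi$ is unsatisfiable, then $p^*=1$. Otherwise the two vectors tie at $p=\log_2(1+1/R)/R\le2/R^2$, so $p^*\le2/R^2$. Since $N\le R|\varphi|^{O(1)}$, it suffices to take $R$ to be a large fixed power of $|\varphi|$.

(iii) Basic solutions have polynomial bit size and can be recognized in polynomial time. Hence an NP oracle decides whether there is a basic solution with $s$ nonzero components whose product has modulus at most a given rational. Binary search then determines $k$ and the rationals $P_s$ in (5). Put

$$\tilde p=\min\big\{\bar p/2,\ 1/(6L\sqrt N)\big\},\qquad L=N\ln N,$$

and output a rational number in $[\tilde p/2,\tilde p]$.

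Theorem 3.3 gives $\tilde p\le p^*$. If $\tilde p=\bar p/2$, then $\theta\le1/9$, and so $p^*\le3\tilde p$. Otherwise $p^*\le1=6L\sqrt N\,\tilde p$. The claimed factor follows.

(iv) Let $\varphi(j,\mathbf w)$ be as in Sect. 2. Take an integer $S\ge\max\{2,|\varphi|\}$ and put $T=2S(S+1)$. For $0\le j\le2^n$, define

$$a_j=2^{S^2}(1+j2^{-n}),\qquad p_j=\frac{\ln(1+1/S)}{\ln a_j}.$$

Since $S^2/2\le\ln a_j\le S^2$, we have

$$\tfrac12S^{-3}\le p_j\le2S^{-3},\qquad|\ln(a_i/a_j)|\ge2^{-n-1}\quad(i\ne j).\tag{12}$$

Put $\gamma=S^{-6}4^{-n}/32$ and $\eta=\gamma/4$. Choose $\ell=O(n+\log S)$ with $2^{1-\ell}\le\eta$, and set

$$\alpha_j=\big\lfloor2^\ell(1+j2^{-n})\big\rfloor+1,\qquad\beta_j=\big\lfloor2^\ell/(1+j2^{-n})\big\rfloor+1.$$

Replacing $a_j$ by $2^{S^2-\ell}\alpha_j$ and $1/a_j$ by $2^{-S^2-\ell}\beta_j$ gives an $\eta$-rounding $\tilde{\mathbf g}^j$ of $\mathbf g(a_j)$. Let $\mathbb Y$ consist of the vectors

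$$\mathbf y^{j,\chi}=\big(\tilde{\mathbf g}^j,\ \ \chi\tilde{\mathbf g}^j,\ \ (1-\chi)\mathbf 1_T\big),$$

where $(j,\mathbf w,\chi)$ ranges over the inputs accepted by $\Gamma_\varphi$. Such a vector has $2T+1+\chi$ nonzero components. As the index $2^n$ is good, $\kappa=2T+1$.

Suppose that all indices are good. By (9) and (10), $\|\tilde{\mathbf g}^j\|_p^p>T$ for all $p\in(0,1)$. So $\mathbf y^{j,0}$ always has a smaller objective value than $\mathbf y^{j,1}$, and the relaxation over $\mathbb Y$ is exact at every $p$.

Suppose instead that $j$ is not good, and take $p=p_j\le1/4$. Then

$$\|\mathbf y^{j,1}\|_p^p\le2T(1+\eta)=T(2+\gamma/2).$$

Every sparsest vector has the form $\mathbf y^{i,0}$ with $i\ne j$. By (9), (10), (12) and $\cosh u\ge1+u^2/2$,

$$\|\mathbf y^{i,0}\|_p^p>T+T\cosh\big(p_j\ln(a_i/a_j)\big)\ge T(2+\gamma).$$

So the relaxation over $\mathbb Y$ is not exact at $p_j$.

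It remains to bound the size. Multiply all vectors by $2^{S^2+\ell}$. Each component then becomes one of the numbers

$$\alpha_j,\quad\beta_j,\quad\chi\alpha_j,\quad\chi\beta_j,\quad1-\chi,$$

times a power of $2$ that depends only on its position. The circuit computes only these five numbers, so $r\le(|\varphi|\log S)^{O(1)}$. The large powers of $2$ and the repetitions go into $G$. Thus $h=3T+2$, and we can take $M=O(S^2)$.

Lemma 4.2 yields a ternary system with

$$N\le S^2(|\varphi|\log S)^{O(1)}.$$

It has $p^*=1$ if all indices are good, and $p^*\le2S^{-3}$ otherwise. Take $S$ to be a fixed power of $|\varphi|$, large in terms of $\varepsilon$. Then $2S^{-3}<N^{-3/2+\varepsilon}$ for all large $|\varphi|$. This proves (iv). The assertion about $\ell_1$-minimization is Lemma 4.2(iii).

Finally, consider Problem 2. The proofs of (i) and (iii) are unchanged. The systems used in (ii) and (iv) have $\mathbf b=(1,0,\dots,0)$. So the solutions of $|A\mathbf z|=\mathbf b$ are those of $A\mathbf z=\mathbf b$ and their negatives, and the two problems have the same exactness set. □

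**Remark 4.1** The second level is the exact level of the problem once a numerical margin is supplied. Given a ternary instance and a rational $\sigma>0$, consider distinguishing two cases:

- $p^*=1$;
- for some $p\in(0,1)$, a feasible point beats every sparsest solution by at least $\sigma$.

The proof of (iv) shows that this promise problem is $\Pi_2^{\rm P}$-hard, with $\sigma=\gamma$.

It also belongs to $\Pi_2^{\rm P}$. The objective values of basic solutions have derivatives in $p$ of size at most $2^{N^{O(1)}}$. In the second case, therefore, some rational $p$ of polynomial bit size retains a margin $3\sigma/4$. Guess this $p$, a basic minimizer $\mathbf z'$ and a sparsest solution $\mathbf z^*$. Then verify, for all basic $\mathbf z$, that $\|\mathbf z\|_0\ge\|\mathbf z^*\|_0$. When equality holds, verify also that $\|\mathbf z\|_p^p-\|\mathbf z'\|_p^p$, computed within $\sigma/8$, exceeds $\sigma/2$. No guess passes this test if $p^*=1$.

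We do not claim membership without a margin, since exact comparison of sums of real powers is a separate arithmetic question.

**Example 4.1** The loss and return of exactness can be seen on the line

$$\big\{\big(\lambda\mathbf 1_5,\ \ 8(1-\lambda),\ \ \tfrac18(1-\lambda)\mathbf 1_6\big):\lambda\in\mathbb R\big\}\subset\mathbb R^{12}.$$

The basic solutions correspond to $\lambda=1$ and $\lambda=0$. They have five and seven nonzero components, and their objective values are $5$ and $8^p+6\cdot8^{-p}$. The second value minus the first equals $8^{-p}(8^p-2)(8^p-3)$. Hence

$$\mathbb E=\Big(0,\frac13\Big)\cup\Big(\frac{\ln3}{\ln8},1\Big),\qquad p^*=\frac13.$$

The sparsest solution is recovered at $p=1/4$, at $p=3/4$ and at $p=1$, but not at $p=1/2$.

## 5 Conclusions

We have studied the largest parameter below which a nonconvex relaxation finds only sparsest solutions. For every regular penalty, this constant has no expression that can be evaluated efficiently, even with an NP oracle, unless the polynomial hierarchy collapses. For $\ell_p$-minimization with ternary data, the best approximation factor is $N^{2+o(1)}$ in polynomial time and $N^{3/2+o(1)}$ with an NP oracle, under the corresponding complexity assumptions. Formula (5) describes the constant asymptotically below the scale $N^{-3/2}/\ln N$, and the exponent $3/2$ cannot be improved for any formula computable with such an oracle.

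These are worst-case results. It remains open how many components the exactness set has for a random matrix, and whether the same behaviour can occur when the restricted isometry constant is bounded away from $1$.
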